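\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\KK}{\mathbb{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\PP}{\boldsymbol{\Phi}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\pr}{pr}

\begin{document}
\title{Restricted isometry of Kronecker products\\ beyond hierarchical sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
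\maketitle

\begin{abstract}
If $L$ matrices have the restricted isometry property (RIP) with constants
$\delta_l$, their Kronecker product is known to have the RIP with constant
$\prod_l(1+\delta_l)-1$ on hierarchically sparse vectors. We obtain the same
constant from the same hypotheses for a larger class of signals. For example,
factors of RIP order $s$ preserve all tensors made of $(s/t-1)^{L/2}$ separated
dense clusters of side $t$, where hierarchical sparsity allows $s/t$ clusters.
On a known grid, such tensors are recovered by a greedy thresholding algorithm.
With a constant depending on $L$, the product also preserves all tensors with
$s^{L/2}$ non-zero entries and at most $s$ in each slice. Finally, we express
the worst-case distortion through a covering cost of the support. Our upper and
lower bounds agree up to logarithms for separated clusters of arbitrary shapes
and, for two factors, for every support with sparse rows and columns.
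\end{abstract}

\section{Introduction}

In compressed sensing one observes $y=\PP x+e$ with fewer measurements than
unknowns and relies on the structure of $x$ to reconstruct it. We work over
$\KK\in\{\mathbb R,\mathbb C\}$ and write $\norm{\cdot}$ for the Euclidean and
the spectral norm. Many recovery guarantees rest on the \emph{restricted
isometry property} (RIP). The RIP constant $\delta_s(\A)$ is the least $\delta$
such that
\begin{equation}\label{eq:rip}
 \bigl|\norm{\A x}^2-\norm{x}^2\bigr|\le\delta\norm{x}^2
\end{equation}
for all $x$ with at most $s$ non-zero entries. Large measurement matrices are
often assembled from small ones, and one would like to know what follows from
the RIP of the parts alone. We study this question for Kronecker products. The
factors are arbitrary. They need not be random and may coincide.

\subsection{Kronecker product measurements}

Measuring a tensor $x\in\KK^{n_1\times\dots\times n_L}$ separately along each
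of its $L\ge2$ modes leads to the matrix
\[
 \PP=\A_1\otimes\dots\otimes\A_L .
\]
For unstructured sparsity, the RIP order of $\PP$ is limited by its weakest
factor \cite{JM,DB}. Roth, Flinth, Kueng, Eisert and Wunder \cite{RFKEW} showed
that hierarchical structure removes this obstruction, see also
Ref.~\cite{RKFWE}. Let $\s=(s_1,\dots,s_L)$. A tensor is \emph{hierarchically
$\s$-sparse} if, once the first $l-1$ indices are fixed, the $l$-th index takes
at most $s_l$ values on its support. By Ref.~\cite{RFKEW}, $\PP$ satisfies
\eqref{eq:rip} on these tensors with the constant
\begin{equation}\label{eq:eps}
 \varepsilon:=\prod_{l=1}^L\bigl(1+\delta_{s_l}(\A_l)\bigr)-1 .
\end{equation}
Product vectors show that this constant can be attained. What can be improved
is the class of signals.

Flinth et al.\ \cite{FGREW} keep the signal class and let the lower-level
matrix vary from block to block. He and Joseph \cite{HJ} treat arbitrary signal
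sets for two factors, by applying the bound \eqref{eq:eps} with the
hierarchical sparsity of each signal. For diagonal supports and two factors
with unit columns, Khanna and Murthy \cite{KM} lower the constant to
$\max_l\delta_s(\A_l)^2$, at the same sparsity $s$. Dasarathy et al.\
\cite{DSBN} recover matrices with sparse rows and columns, using particular
random binary factors.

\subsection{Hierarchically clustered vectors}

A support is a subset of $[n_1]\times\dots\times[n_L]$, where
$[n]=\{1,\dots,n\}$. A \emph{box} is a set $I_1\times\dots\times I_L$, and the
$I_l$ are its sides. Boxes are \emph{separated} if their sides are pairwise
disjoint in every mode. A \emph{slice} in mode $l$ consists of the points with
a prescribed $l$-th coordinate.

Consider a signal on $K$ separated boxes with sides of size $t$. One may think
of a channel with $K$ groups of scatterers, each with its own range of angles,
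delays and Doppler shifts. However the modes are ordered, the hierarchical
theorem needs RIP order $tK$ from the first factor, which has to tell all boxes
apart. We will see that the factors can share this task. The following
definition also allows boxes to have sides in common.

\begin{definition}[Clustered supports]\label{def:cl}
In each mode $l$ take disjoint \emph{blocks}
$I_{l,1},\dots,I_{l,q_l}\subseteq[n_l]$ of size at most $t_l\in\mathbb N$. Each
$\gamma\in\prod_l[q_l]$ labels a \emph{cell} $\prod_l I_{l,\gamma_l}$. A set
$\Sigma$ of modes \emph{identifies} $\Gamma\subseteq\prod_l[q_l]$ if
$\gamma\mapsto(\gamma_l)_{l\in\Sigma}$ is injective on $\Gamma$. A support is
\emph{$\s$-clustered} if, for some choice of blocks, it is covered by the cells
of a set $\Gamma$ that has a random identifying set $\Sigma$ with
\begin{equation}\label{eq:share}
 \theta_l:=\Pr[l\in\Sigma]\le\tfrac12,\qquad
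 s_l\ge t_l\bigl(1+q_l^{2\theta_l}\bigr)
\end{equation}
for all $l$.
\end{definition}

For $K$ separated boxes each single mode is identifying. Picking it uniformly
turns \eqref{eq:share} into
\begin{equation}\label{eq:match}
 s_l\ge t_l\bigl(1+K^{2/L}\bigr).
\end{equation}
For instance, with $L=4$, $t_l=10$ and $s_l=1010$ we may take $K=10^4$, whereas
hierarchical sparsity stops at $K=101$. As a second example, let
$\Gamma\subseteq[q]^L$ be a Reed--Solomon code of dimension $d<L/2$. Any $d$
modes identify its $q^d$ cells, so order $t(1+q^{2d/L})$ suffices in place of
$tq$.

Clustered supports can serve as the levels of a hierarchy.

\begin{definition}[Hierarchically clustered supports]
Split the modes into an ordered list of groups, called levels. Fix a level and
the coordinates in all earlier levels, and project the points of $\Omega$ with
these coordinates onto the fixed level. We call $\Omega$ \emph{hierarchically
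$\s$-clustered} if, for some splitting, each such projection is $\s$-clustered
in the modes of its level or, when the level is a single mode $l$, has at most
$s_l$ elements.
\end{definition}

Hierarchical sparsity is the case in which all levels are single modes. Our
main result is that the constant \eqref{eq:eps} remains valid on all
hierarchically clustered supports. The difficulty is that the content of a cell
is an arbitrary tensor, so that gains obtained in different modes do not simply
multiply. We get around this by estimating eigenvalues in the projective tensor
norm.

Section~\ref{sec:main} contains this result and a recovery guarantee.
Section~\ref{sec:general} treats clusters of varying shapes and supports
without any clusters. In Section~\ref{sec:opt} we prove converse bounds. They
show that the exponent in \eqref{eq:match} is optimal, and they settle the case
of two factors up to logarithms.

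\section{Main Results}\label{sec:main}

We write $\M[I,J]$ for the submatrix with rows $I$ and columns $J$, and $x|_I$
for the restriction of a vector. Throughout, $\G_l=\A_l^*\A_l$ and
$\E_l=\G_l-\Id$. Positive constants $c_L,C_L$ depend only on $L$ and may change
from line to line.

\begin{definition}[RIP on a support]
For a support $\Omega$ let
\[
 \delta_\Omega(\PP)=\norm{(\PP^*\PP-\Id)[\Omega,\Omega]} .
\]
This is the least $\delta$ for which $\PP$ obeys \eqref{eq:rip} on all vectors
supported in $\Omega$.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
For all matrices $\A_1,\dots,\A_L$ and every hierarchically $\s$-clustered
support $\Omega$,
\[
 \delta_\Omega(\A_1\otimes\dots\otimes\A_L)
 \le\prod_{l=1}^L\bigl(1+\delta_{s_l}(\A_l)\bigr)-1=\varepsilon .
\]
Moreover, $\delta_\Omega(\PP)\le j\varepsilon$ if $\Omega$ is a union of $j$
supports that are $\s$-clustered with the same numbers $t_l$.
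\end{theorem}

The proof needs two lemmas. The first says that it is enough to test product
vectors. It uses the classical principle that a Hermitian operator is bounded
by its operator norm with respect to any other norm \cite{Lax}. A related link
between Kronecker powers and norms of matrix products appears in the theory of
the joint spectral radius \cite{BN}.

\begin{lemma}\label{lem:prod}
Let $\Omega$ be covered by finitely many boxes $B_c=\prod_l J_{c,l}$, and let
$\M_1,\dots,\M_L$ be Hermitian. Then
\[
 \Bigl\|\Bigl(\bigotimes_l\M_l\Bigr)[\Omega,\Omega]\Bigr\|
 \le\max_{c',\,v_1,\dots,v_L}\ \sum_c\prod_l\norm{(\M_lv_l)|_{J_{c,l}}},
\]
where $v_l$ ranges over the unit vectors supported in $J_{c',l}$.
\end{lemma}

\begin{proof}
Call the right-hand side $\kappa$. On $\bigoplus_c\KK^{B_c}$ consider the
Hermitian matrix $\HH$ with blocks
$\HH_{cc'}=\bigotimes_l\M_l[J_{c,l},J_{c',l}]$. Assigning each point of
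$\Omega$ to one box that contains it exhibits the matrix on the left as a
principal submatrix of $\HH$.

Let $\norm{z}_\pi$ be the projective norm, that is, the least value of
$\sum_i|\alpha_i|$ over all expansions $z=\sum_i\alpha_iz_i$ into unit product
vectors. Put $N(x)=\sum_c\norm{x_c}_\pi$. If $x=\bigotimes_lv_l$ is a unit
product vector in the summand $c'$, then
$(\HH x)_c=\bigotimes_l(\M_lv_l)|_{J_{c,l}}$ is again a product vector. Hence
$N(\HH x)\le\kappa$. The triangle inequality gives $N(\HH x)\le\kappa N(x)$ for
all $x$. Applying this to eigenvectors yields $\norm{\HH}\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\phi$ be a non-negative vector in which any $m$ or fewer entries sum to at
most $\beta$. Then $\phi\le a+\alpha$ entrywise, for a scalar $\alpha\ge0$ and
an $m$-sparse vector $a\ge0$ with $\norm{a}_1+m\alpha\le\beta$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the $m$-th largest entry, or $0$ if there is none, and let
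$a=(\phi-\alpha)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the second claim. Expand
\begin{equation}\label{eq:expand}
 \PP^*\PP-\Id=\sum_{\emptyset\ne U\subseteq[L]}\ \bigotimes_l\M_l ,
\end{equation}
where $\M_l=\E_l$ for $l\in U$ and $\M_l=\Id$ otherwise. Fix $U$ and put
$\beta_l=\delta_{s_l}(\A_l)$ for $l\in U$ and $\beta_l=1$ otherwise. The
products $\prod_l\beta_l$ sum to $\varepsilon$ over $U$, so it suffices to
bound the term of $U$ on $\Omega$ by $j\prod_l\beta_l$.

Apply Lemma~\ref{lem:prod} to the cells of all $j$ supports. Let the $v_l$ be
$t_l$-sparse unit vectors. Take one of the supports, with the notation of
Definition~\ref{def:cl}, and put $g_l(b)=\norm{(\M_lv_l)|_{I_{l,b}}}$. We have
to show that
\begin{equation}\label{eq:goal}
 \sum_{\gamma\in\Gamma}\prod_lg_l(\gamma_l)\le\prod_l\beta_l .
\end{equation}
Principal submatrices of $\M_l$ of size at most $s_l$ have norm at most
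$\beta_l$. So any $s_l-t_l$ entries of $|\M_lv_l|^2$ sum to at most
$\beta_l^2$, and Lemma~\ref{lem:split} gives
$g_l(b)^2\le\norm{a|_{I_{l,b}}}_1+\alpha t_l$. Let
$p_l=1/\theta_l\in[2,\infty]$. The triangle inequality in $\ell_{p_l/2}$ and
\eqref{eq:share} yield
\begin{align*}
 \norm{g_l}_{p_l}^2&\le\norm{a}_1+\alpha t_lq_l^{2\theta_l}\\
 &\le\norm{a}_1+\alpha(s_l-t_l)\le\beta_l^2 .
\end{align*}
In \eqref{eq:goal}, bound the factors with $\theta_l=0$ by
$\norm{g_l}_\infty$. For the other modes use H\"older's inequality as in
Ref.~\cite{Finner}. If $\mu_\Sigma$ is the probability of the identifying set
$\Sigma$, then
\begin{align*}
 \sum_{\gamma\in\Gamma}\prod_lg_l(\gamma_l)
 &\le\prod_\Sigma\Bigl(\sum_{\gamma\in\Gamma}\prod_{l\in\Sigma}
      g_l(\gamma_l)^{p_l}\Bigr)^{\mu_\Sigma}\\
 &\le\prod_\Sigma\prod_{l\in\Sigma}\norm{g_l}_{p_l}^{p_l\mu_\Sigma}
 =\prod_l\norm{g_l}_{p_l}.
\end{align*}
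The second step holds because $\Sigma$ identifies $\Gamma$. This proves
\eqref{eq:goal}.

The case $j=1$, together with the definition of $\delta_{s_l}$, gives the first
claim for one level. Further levels are added by the argument of
Ref.~\cite{RFKEW}. After reordering the modes, write $\PP=\A\otimes\B$ with
$\A$ the product over the first level. Write $x=\sum_{i\in I}e_i\otimes x_i$,
where $I$ is the projection of $\Omega$ onto that level. Let
$\varepsilon',\varepsilon''$ be the expressions \eqref{eq:eps} for the factors
of $\A$ and of $\B$. By induction, applied to each $x_i$, the vector
$z=(\Id\otimes\B)x$ satisfies
$|\norm z^2-\norm x^2|\le\varepsilon''\norm x^2$. In the first level $z$ is
still supported in $I$, whence
$|\norm{(\A\otimes\Id)z}^2-\norm z^2|\le\varepsilon'\norm z^2$. The total
relative error is at most
$\varepsilon'(1+\varepsilon'')+\varepsilon''=\varepsilon$.
\end{proof}

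Theorem~\ref{thm:main} leads to a recovery algorithm in the spirit of
model-based thresholding with approximate projections \cite{BCDH,HIS}. Fix a
partition of each $[n_l]$ into blocks of size at most $t_l$. Given a tensor
$z$, scan the cells in order of decreasing Euclidean norm. Keep a cell if it
shares no block with a cell kept before, and stop once $K$ cells are kept. Let
$\mathcal T(z)$ be the restriction of $z$ to the kept cells.

\begin{corollary}
Assume \eqref{eq:match}. Let $x$ be supported on at most $K$ separated cells,
and let $y=\PP x+e$. With $\nu=1+\sqrt{L+1}$, the iterates $x^0=0$,
$x^{k+1}=\mathcal T(x^k+\PP^*(y-\PP x^k))$ obey
\[
 \norm{x^{k+1}-x}\le3\nu\varepsilon\norm{x^k-x}
 +\nu\sqrt{1+2\varepsilon}\,\norm e .
\]
Thus they converge linearly, up to the noise level, if $3\nu\varepsilon<1$.
\end{corollary}

\begin{proof}
Let $z$ be the argument of $\mathcal T$. Call a cell of $x$ \emph{missed} if it
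is not kept, and a kept cell \emph{false} if it is not a cell of $x$. A missed
cell that was scanned shares a block with a false cell of at least the same
norm, and each false cell meets at most $L$ cells of $x$ in this way. If some
missed cell was not scanned, then $K$ cells were kept. In that case there are
at least as many false as missed cells, and no unscanned cell has a larger norm
than a false one. Hence
\[
 \norm{z|_{\rm missed}}^2\le(L+1)\norm{(z-x)|_{\rm false}}^2 .
\]
Let $W$ be the union of the kept cells and those of $x$. Since
$\mathcal T(z)-x=(z-x)|_W-z|_{\rm missed}$, we get
$\norm{\mathcal T(z)-x}\le\nu\norm{(z-x)|_W}$. Now insert
$z-x=(\Id-\PP^*\PP)(x^k-x)+\PP^*e$ and use Theorem~\ref{thm:main} with $j=3$
for the first term and $j=2$ for the second.
\end{proof}

\section{Supports with sparse slices}\label{sec:general}

If we accept a factor depending on $L$, much less regularity is needed. From
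now on let $s_l\ge2$ and put
\[
 S=\sqrt{s_1\cdots s_L},\qquad s_{\min}=\min_ls_l .
\]
A box is \emph{small} if its $l$-th side has at most $s_l$ elements for all
$l$. A support is \emph{locally sparse} if each of its slices lies in a small
box.

\begin{definition}[Covering cost]
Cover $\Omega$ by slices and by a separated family of small boxes. Charge
$1/s_l$ for a slice in mode $l$ and $\sqrt{|B|}/S$ for a box $B$. The least
total charge is denoted by $w(\Omega)$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $0<\delta\le1$ and $\delta_{s_l}(\A_l)\le\delta$ for all $l$.
\begin{enumerate}
\item[(a)] If $\Omega$ is locally sparse, then
\[
 \delta_\Omega(\PP)\le C_L\,\delta\,\bigl(1+w(\Omega)\bigr).
\]
\item[(b)] If no slice of $\Omega$ has more than $s_{\min}$ points, then
\[
 \delta_\Omega(\PP)\le C_L\,\delta\,\bigl(1+|\Omega|/S\bigr).
\]
\end{enumerate}
\end{theorem}

For equal orders $s$, part (b) covers all tensors with $s^{L/2}$ non-zero
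entries and at most $s$ per slice, in any arrangement.

The proof first removes some slices. Call a Hermitian matrix $\M_l$
\emph{normalised} if $\norm{\M_l[I,J]}\le1$ whenever $|I|,|J|\le s_l$. Let
$\lambda(\Omega)$ be the supremum of $\norm{(\bigotimes_l\M_l)[\Omega,\Omega]}$
over normalised matrices. The identity is normalised. So is $\E_l/(3\delta)$,
as one sees by cutting $I$ and $J$ into three parts of size at most
$\lfloor s_l/2\rfloor$ each.

\begin{lemma}\label{lem:peel}
Let the $\A_l$ be as in Theorem~\ref{thm:general}. Let $\Omega_0$ arise from a
locally sparse $\Omega$ by deleting $k_l$ slices in each mode $l$. Then
\[
 \delta_\Omega(\PP)\le C_L\delta\Bigl(1+\lambda(\Omega_0)+\sum_lk_l/s_l\Bigr).
\]
\end{lemma}

\begin{proof}
Partition $\Omega\setminus\Omega_0$ into $\Omega_1,\dots,\Omega_g$ with
$g\le\sum_l\lceil k_l/s_l\rceil$, such that each part uses at most $s_l$
indices in some mode $l$. Put $\lambda_0=1+\lambda(\Omega_0)$ and $\lambda_i=1$
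for $i\ge1$. Suppose that matrices $\B_l$ satisfy $\norm{\B_lv}\le b_l\norm v$
on $s_l$-sparse vectors. Then, for $x_i$ supported in $\Omega_i$,
\begin{equation}\label{eq:upper}
 \Bigl\|\Bigl(\bigotimes_l\B_l\Bigr)x_i\Bigr\|
 \le\sqrt{\lambda_i}\,\norm{x_i}\prod_lb_l .
\end{equation}
For $i=0$ this holds because $\B_l^*\B_l/b_l^2$ is normalised. For $i\ge1$ let
$l$ be the mode in which $\Omega_i$ uses few indices. Apply the other factors
to each slice in mode $l$, which lies in a small box, and then apply $\B_l$.

Let $\HH=\PP^*\PP-\Id$. We claim that
\begin{equation}\label{eq:cross}
 |\ip{x_i}{\HH x_j}|\le C_L\delta\sqrt{\lambda_i\lambda_j}\,
 \norm{x_i}\norm{x_j}.
\end{equation}
For $i=j=0$ this follows from \eqref{eq:expand}. Otherwise we may assume that
$i\ge1$ and that the first coordinates of $\Omega_i$ lie in a set $I$ with
$|I|\le s_1$. With $\A'=\bigotimes_{l\ge2}\A_l$ and $\G'=\A'^*\A'$ we have
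\[
 \HH=\E_1\otimes\G'+\Id\otimes(\G'-\Id).
\]
The second term acts within slices, so its norm on $\Omega$ is at most
$(1+\delta)^{L-1}-1$. The first contributes at most
\[
 \norm{(\Id\otimes\A')x_i}\,\norm{(\E_1[I,[n_1]]\otimes\A')x_j}.
\]
Use \eqref{eq:upper} with $b_l=\sqrt2$ for $l\ge2$, and with $b_1=1$ and
$b_1=3\delta$, respectively. This gives \eqref{eq:cross}. Summing over $i,j$
and using the Cauchy--Schwarz inequality yields
$\delta_\Omega(\PP)\le C_L\delta\sum_i\lambda_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Take an optimal cover and delete its slices to obtain $\Omega_0$. For its boxes
$\prod_lJ_{c,l}$ put $\tau_{c,l}=|J_{c,l}|/s_l\le1$,
$w_c=\prod_l\sqrt{\tau_{c,l}}$ and $W=\sum_cw_c$. We have $w_c\le\tau_{c,l}$
for all $l$, since otherwise the slices through the box would be cheaper.

Let the $\M_l$ be normalised and the $v_l$ as in Lemma~\ref{lem:prod}. By
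Lemma~\ref{lem:split} and separation,
\[
 \norm{(\M_lv_l)|_{J_{c,l}}}\le h_l(c)+\sqrt{\tau_{c,l}},\qquad\norm{h_l}\le1 .
\]
Multiply over $l$, expand and sum over $c$. The term without any $h_l$ is $W$.
A term with exactly one is at most $(\sum_cw_c^2/\tau_{c,l})^{1/2}\le\sqrt W$.
A term with two or more is at most $1$ by the Cauchy--Schwarz inequality. Thus
$\lambda(\Omega_0)\le W+L\sqrt W+2^L$, and Lemma~\ref{lem:peel} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
The support is locally sparse. Let $k=|\Omega|$. For $L=2$ we have
$w(\Omega)\le k/\max_ls_l\le k/S$, so (a) applies. Let $L\ge3$. In each mode
$l$ delete the slices with more than $k/s_l$ points. There are at most $s_l$ of
them. In the remainder $\Omega_0$, a slice in mode $l$ has at most
\[
 d_l=\min\{s_{\min},k/s_l\}
\]
points. By Lemma~\ref{lem:peel} it suffices to show that
$\lambda(\Omega_0)\le C_L(1+k/S)$.

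Take $P=\{1\}$, $Q=\{3\}$ if $L=3$, and $P=\{1,2\}$, $Q=\{L-1,L\}$ if $L\ge4$.
Let $R$ contain the other modes, if any. For normalised $\M_l$, let $\M_P$ act
by $\M_l$ in the modes $l\in P$. Put $S_P=\prod_{l\in P}\sqrt{s_l}$ and let
$\pr_P$ be the projection onto these modes. We use the same notation for $Q$
and $R$. For unit vectors $x,y$ on $\Omega_0$,
\[
 \Bigl\langle y,\bigotimes_l\M_l\,x\Bigr\rangle=\ip{v}{\M_Ru},\quad
 u=\M_Px,\quad v=\M_Qy .
\]
Only points $\omega$ with $\omega_P\in\pr_P\Omega_0$ and
$\omega_Q\in\pr_Q\Omega_0$ contribute, and we restrict $u,v$ to them.

\emph{Step 1: heads and tails.} Fix the coordinates $\zeta$ outside $P$. The
vector $z=x(\cdot,\zeta)$ is $s_{\min}$-sparse. For $l\in P$ put
\[
 \phi_l(i)=\sum_b|z(b)|\,|\M_l(i,b_l)|^2 .
\]
Any $s_l$ values of $\phi_l$ sum to at most $\norm z_1$. Hence
$\phi_l\le\norm z_1/s_l$ outside a set $T_l$ with $|T_l|\le s_l$. The
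\emph{head} consists of the $\omega_P\in\pr_P\Omega_0$ with $\omega_l\in T_l$
for some $l\in P$. At the other points of $\pr_P\Omega_0$, the Cauchy--Schwarz
inequality with weights $|z(b)|$ gives $|\M_Pz|\le\norm z_1/S_P$.

On the head, $\M_Pz$ has squared norm at most $2\norm z^2$. This is clear for
$|P|=1$. For $|P|=2$, let $z$ be supported in $J_1\times J_2$ with
$|J_l|\le s_{\min}$, and first apply the contraction $\M_1[T_1,J_1]$. For each
$\omega_1\in T_1$, at most $s_{\min}$ values $\omega_2$ have
$(\omega_1,\omega_2)\in\pr_P\Omega_0$. The block of $\M_2$ from $J_2$ to these
values is again a contraction. So the points with $\omega_1\in T_1$ carry norm
at most $\norm z$, and likewise those with $\omega_2\in T_2$.

Doing this for all $\zeta$ splits $u=u^h+u^t$ into parts with disjoint supports
such that
\[
 \norm{u^h}^2\le2,\qquad
 |u^t(\omega_P,\zeta)|\le\norm{x(\cdot,\zeta)}_1/S_P .
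\]
Split $v=v^h+v^t$ in the same way, with $Q$ in place of $P$. Then
$\ip v{\M_Ru}$ equals
\begin{equation}\label{eq:three}
 \ip{v^h}{\M_Ru^h}+\ip{v}{\M_Ru^t}+\ip{v^t}{\M_Ru^h}.
\end{equation}

\emph{Step 2: the heads.} For fixed $\omega_P,\omega_Q$, the vectors
$u^h(\omega_P,\cdot,\omega_Q)$ and $v^h(\omega_P,\cdot,\omega_Q)$ are each
supported in the projection of a slice of $\Omega_0$, hence in a small box. The
block of $\M_R$ between two small boxes has norm at most $1$. So the first term
of \eqref{eq:three} has modulus at most $\norm{v^h}\norm{u^h}\le2$.

\emph{Step 3: the tails.} The second term has modulus at most
\[
 \sum_{\omega,\omega'\in\Omega_0}|y(\omega)|\,|x(\omega')|\,
 \frac1{S_P}\prod_{l\notin P}|\M_l(\omega_l,\omega_l')| .
\]
The kernel is symmetric and non-negative, so this is at most its largest row
sum. Fix $\omega$. By Lemma~\ref{lem:split},
$|\M_l(\omega_l,\cdot)|\le h_l+s_l^{-1/2}$ with $h_l\ge0$, $\norm{h_l}\le1$ and
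$\norm{h_l}_1\le\sqrt{s_l}$. Expand the product and sum over $\omega'$. The
term without any $h_l$ is at most $k/S$. A term with exactly one is at most
$d_ls_l/S\le k/S$. A term containing $h_l$ and $h_j$ with $l\neq j$ is at most
$\sqrt{d_ld_j}/S_P$, by the Cauchy--Schwarz inequality. This is at most $1$ if
$L\ge4$, and at most $k/S$ if $L=3$.

Since $|u^h|\le|u|$, the third term of \eqref{eq:three} is bounded in the same
way with $P$ and $Q$ exchanged. Altogether,
$\lambda(\Omega_0)\le2+2^L(1+k/S)$.
\end{proof}

\section{Optimality}\label{sec:opt}

The covering cost also bounds the worst case from below.

\begin{theorem}\label{thm:conv}
Let $\Omega\neq\emptyset$ be a union of separated small boxes, or let $L=2$ and
$\Omega\neq\emptyset$ be arbitrary. For each $0<\delta\le1$ there are real
matrices with $\delta_{s_l}(\A_l)\le\delta$ and
\[
 1+\delta_\Omega(\PP)\ge
 \frac{c_L\,\delta^L\,w(\Omega)}{\log^{4L}(2|\Omega|)} .
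\]
\end{theorem}

Fix $\delta$ and $L$. For the locally sparse supports in
Theorem~\ref{thm:conv}, the largest possible value of $1+\delta_\Omega(\PP)$ is
therefore $1+w(\Omega)$, up to logarithmic factors.

For $L=2$, local sparsity means that rows and columns are sparse. A box is then
never cheaper than the cheaper of its two families of slices, so $w(\Omega)$ is
the cost of covering $\Omega$ by rows and columns. Up to logarithms, the RIP of
two arbitrary factors thus passes to $\Omega$ exactly if $\Omega$ is a union of
boundedly many hierarchically sparse supports, in either order of the modes.
Theorem~\ref{thm:main} shows that this description fails by a power for three
or more factors.

Some bound on the slices is needed for every $L$. Indeed, the Gram matrix
$\Id+(\delta/s_l)\mathbf 1\mathbf 1^T$ has RIP constant at most $\delta$, but
distortion $\delta k/s_l$ on $k$ points that differ only in mode $l$.

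We derive Theorem~\ref{thm:conv} from the case of equal boxes. For a small box
$B$ with sides of sizes $t_l$, put $r_l=s_l/t_l$ and
\[
 K_*(B)=\max\bigl\{r_1,\dots,r_L,\sqrt{r_1\cdots r_L}\bigr\}.
\]

\begin{proposition}\label{prop:equal}
Take $K$ separated small boxes whose sides have sizes $t_1,\dots,t_L$, and let
$0<\delta\le1$. There are real matrices with $\delta_{s_l}(\A_l)\le\delta$ and
a unit vector $x$ supported on the boxes such that
\[
 \norm{\PP x}^2\ge\frac{c_L\,\delta^L}{\log^{3L}(2K)}\,\frac K{K_*} .
\]
\end{proposition}

In particular, the exponent $2/L$ in \eqref{eq:match} cannot be lowered. The
case $t_l=1$ shows that the sparsity $s^{L/2}$ in
Theorem~\ref{thm:general}(b) has the optimal exponent as well.

The construction uses random product vectors. The next lemma follows a
decoupling and counting argument of the kind introduced by Bourgain
\cite{Bourgain}.

\begin{lemma}\label{lem:rand}
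Let $K\ge2$, $0\le q\le L$ and $D=d_1\cdots d_q$. Let $h_1,\dots,h_K$ be
independent copies of $\xi_1\otimes\dots\otimes\xi_q$, where the $\xi_i$ are
independent and uniform on $\{\pm d_i^{-1/2}\}^{d_i}$. With probability at
least $1-1/(2L)$,
\[
 \Bigl\|\sum_cu_ch_c\Bigr\|^2\le C_L\log^{q+1}(2K)
\]
for all $u\in\KK^K$ with $\norm u\le1$ and $\norm u_1\le\sqrt D$.
\end{lemma}

\begin{proof}
By Bonami's inequality \cite{Bonami}, a polynomial $f$ of degree $q$ in
independent signs has $\norm f_{L^p}\le p^{q/2}\norm f_{L^2}$ for $p\ge2$. Put
$p=b\log(2K)$ and $\ell=\mathrm e\,p^{q/2}$. For a fixed real $z$, Markov's
inequality gives
\[
 \Pr\bigl[|\ip{h_c}z|>\ell\norm z/\sqrt D\bigr]\le(2K)^{-b}.
\]
Let $U\subseteq[K]$ have size $j\ge1$, fix signs, and put
$z_U=\sum_{c\in U}\pm h_c$. Call $c\notin U$ \emph{exceptional} if
$|\ip{h_c}{z_U}|>\ell\norm{z_U}/\sqrt D$. Conditionally on $z_U$ these events
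are independent. So more than $j/64$ indices are exceptional with probability
at most $(2K)^{-(b-1)j/64}$. There are at most $(2K)^j$ signed sets of size
$j$. If $b$ is large in terms of $L$, then with probability at least $1-1/(2L)$
every signed set $U$ has at most $|U|/64$ exceptional indices. Assume this
event.

Let $F\ge1$ be the maximum of $\norm{z_T}^2/|T|$ over signed sets with
$1\le|T|\le D$, and let $T$ attain it. For a uniformly random $U\subseteq T$
with the signs of $T$,
\[
 \norm{z_T}^2-|T|=4\,\mathbb E_U\ip{z_{T\setminus U}}{z_U}.
\]
The exceptional indices contribute at most
$\sqrt{F|U|/64}\sqrt{F|U|}\le F|T|/8$ to the inner product. The others
contribute at most $|T|\ell\sqrt F$, since $|U|\le D$. Hence
$F\le1+F/2+4\ell\sqrt F$, which gives $\sqrt F\le2+8\ell$.

For a real unit vector $z$ and $j\le\min\{D,K\}$, the $j$ largest numbers
$|\ip{h_c}z|$ sum to at most $\sqrt{Fj}$. So the $j$-th largest is at most
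$\sqrt{F/j}$. Treating the $D$ largest separately from the rest, we find
\[
 \sum_c|u_c|\,|\ip{h_c}z|\le\sqrt{F(1+\log K)}+\sqrt F .
\]
This proves the claim for real $u$. For complex $u$, treat the real and
imaginary parts separately.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equal}]
If $K\le K_*$, identity matrices will do. So let $K>K_*$, and put
$\rho=\log K_*$. We build the factors from random vectors, each of which is
shared by exactly two modes.

Since $\log r_l\le\rho$ and $\sum_l\log r_l\le2\rho$, we can partition
$[0,2\rho)$ into $L$ half-open intervals, the $l$-th of length between
$\log r_l$ and $\rho$. Their endpoints, taken modulo $\rho$, cut $[0,\rho)$
into at most $L$ arcs. (There are none if $\rho=0$.) An arc $a$ and its
translate $a+\rho$ lie in two different intervals, and we assign $a$ to these
two modes. Put $d_a=\lceil\exp|a|\rceil$. Let $q_l$ be the number of arcs
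assigned to mode $l$, and $D_l$ the product of their $d_a$. Then
\[
 D_l\ge r_l,\qquad\prod_ad_a\le2^LK_*,\qquad\sum_lq_l\le2L .
\]
Draw independent uniform $\xi_{a,c}\in\{\pm d_a^{-1/2}\}^{d_a}$ for $c\in[K]$.
Let $\HH_l$ be the Gram matrix of the $K$ unit vectors $\bigotimes_a\xi_{a,c}$,
where $a$ runs over the arcs of mode $l$. By Lemma~\ref{lem:rand} and a union
bound, we can fix an outcome such that, for all $l$,
\[
 u^*\HH_lu\le\Lambda_l:=C_L\log^{q_l+1}(2K)
\]
whenever $\norm u\le1$ and $\norm u_1\le\sqrt{r_l}$. Here $\Lambda_l\ge1$.

Let the columns of $\V_l\in\mathbb R^{n_l\times K}$ be the indicators of the
$l$-th sides of the boxes, divided by $\sqrt{t_l}$. They are orthonormal. With
$\eta_l=\delta/\Lambda_l\le1$ put
\[
 \G_l=\Id+\eta_l\V_l(\HH_l-\Id)\V_l^T\succeq0,\qquad\A_l=\G_l^{1/2}.
\]
If $v$ is an $s_l$-sparse unit vector, then $u=\V_l^Tv$ has $\norm u\le1$ and
$\norm u_1\le\norm v_1/\sqrt{t_l}\le\sqrt{r_l}$. Hence
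$\delta_{s_l}(\A_l)\le\eta_l\Lambda_l=\delta$.

Take $x=K^{-1/2}\sum_c\bigotimes_l\V_le_c$. The matrix $\V_l^T\G_l\V_l$ has
unit diagonal and agrees with $\eta_l\HH_l$ off the diagonal. As every arc
occurs twice, $\prod_l\HH_l(c,c')=\mathbf Z(c,c')^2$, where $\mathbf Z$ is the
Gram matrix of the vectors $\bigotimes_a\xi_{a,c}$ taken over all arcs. It has
trace $K$ and rank at most $2^LK_*$, so its squared Frobenius norm is at least
$K^2/(2^LK_*)$. This is the Welch bound. Consequently,
\[
 \norm{\PP x}^2\ge\frac{\prod_l\eta_l}K\sum_{c,c'}\mathbf Z(c,c')^2
 \ge\frac{K\prod_l\eta_l}{2^LK_*},
\]
and $\sum_l(q_l+1)\le3L$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We first show that $\Omega$ contains separated small boxes $B_c$ with
\begin{equation}\label{eq:pack}
 \sum_c1/K_*(B_c)\ge w(\Omega)/2 .
\end{equation}
If $\Omega$ is a union of such boxes, this is clear: each $B_c$ is covered at
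cost $1/K_*(B_c)$, either by itself or by slices.

Now let $L=2$, say with $s_1\ge s_2$, and put
$m=\lfloor s_1/s_2\rfloor\ge s_1/(2s_2)$. View $\Omega$ as a bipartite graph.
Choose a largest set of edges that uses each index of mode $1$ at most once and
each index of mode $2$ at most $m$ times. By the max-flow min-cut theorem, its
size $f$ is the minimum of $|I_1|+m|I_2|$ over all vertex covers $(I_1,I_2)$.
Thus $f\ge s_1w(\Omega)/2$. The chosen edges form separated boxes
$B_c=J_c\times\{j_c\}$ with $|J_c|\le m$. These have $K_*(B_c)=s_1/|J_c|$, and
\eqref{eq:pack} follows.

In both cases, shrink every side until its size is a power of two. This changes
each $K_*(B_c)$ by a factor of at most $2^{L/2}$ and leaves at most
$\log_2^L(2|\Omega|)$ different shapes. Apply Proposition~\ref{prop:equal} to
the shape that contributes most to the sum in \eqref{eq:pack}.
\end{proof}

\section{Conclusions}

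The hypotheses that give a Kronecker product the hierarchical RIP give it the
same constant on all hierarchically clustered supports. With three or more
factors, the admissible number of separated clusters grows from $s/t$ to about
$(s/t)^{L/2}$, and this exponent is optimal. For two factors, a weighted
covering number of the support determines the worst case, and no gain by a
power is possible.

Some questions remain open. Our converse bounds lose logarithmic factors, and
they violate the upper isometry inequality only. They leave open whether stable
injectivity persists on larger supports. For $L\ge3$ we have determined the
worst case for separated clusters, but not for every individual support.

\end{document}
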